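# Folding the singular values: a direct proof of the formula for the convex hull of matrices of bounded rank and bounded spectral norm

Claude

*Autonomous unpublished manuscript*

**Abstract** Hiriart-Urruty and Le showed that the convex hull of the matrices of rank at most $k$ and spectral norm at most $r$ is the intersection of a spectral ball and a nuclear ball. We prove this with one identity, which displays the required convex combination. The identity adapts Madow's systematic sampling. It needs no lemma on polytopes, no extreme points, no duality and no induction. The same identity gives the quasiconvex hull and the convex hull of the rank function on a spectral ball of positive radius.

**Keywords** Rank · Convex hull · Spectral norm · Nuclear norm · Systematic sampling

## 1 Introduction

A rank constraint is usually relaxed by passing to a convex hull. When the spectral norm is bounded too, this hull has a simple description, found by Hiriart-Urruty and Le [6, Theorem 1]. The difficulty is to write a given matrix as an average of matrices of low rank without exceeding the norm bound. We show that such an average can be written down at once. The notation is as follows.

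- $\mathcal{M}_{m,n}(\mathbb{R})$ is the space of real $m\times n$ matrices, $p:=\min(m,n)$, and co denotes the convex hull.
- Every $M\in\mathcal{M}_{m,n}(\mathbb{R})$ has a singular value decomposition (SVD)
$$M=\sum_{i=1}^p\sigma_i\,u_iv_i^T,\qquad \sigma_1\ge\dots\ge\sigma_p\ge0,$$
where $(u_i)$ and $(v_i)$ are orthonormal families. The rank of $M$ is the number of nonzero $\sigma_i$.
- $\|M\|_{sp}:=\sigma_1$ is the spectral norm and $\|M\|_*:=\sigma_1+\dots+\sigma_p$ is the nuclear norm.
- For $k\in\{0,\dots,p\}$ and $r\ge0$,
$$S_k^r:=\{M\mid \operatorname{rank}M\le k,\ \|M\|_{sp}\le r\}.$$
- The restricted rank $\operatorname{rank}_r(M)$ equals $\operatorname{rank}M$ if $\|M\|_{sp}\le r$, and $+\infty$ otherwise.

We take for granted only the SVD and the fact that these two norms are indeed norms.

In Section 2 we determine $\operatorname{co}S_k^r$ by laying the singular values end to end on $[0,k)$ and folding this interval onto $[0,1)$. The device is due to Madow [9], and Barnes, Cameron and Howard [1] applied it to singular values for another purpose. Their work and the earlier proofs are discussed after the proof. Sections 3 and 4 recover the two relaxations of $\operatorname{rank}_r$ obtained in [6].

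## 2 The main result

**Theorem 1** (Hiriart-Urruty and Le [6]) *For $k\in\{0,\dots,p\}$ and $r\ge0$,*

$$\operatorname{co}S_k^r=\{M\in\mathcal{M}_{m,n}(\mathbb{R})\mid \|M\|_{sp}\le r,\ \|M\|_*\le rk\}.\tag{1}$$

*Proof* Both sides are $\{0\}$ if $rk=0$, so let $r>0$ and $k\ge1$.

*First inclusion.* A matrix in $S_k^r$ has at most $k$ nonzero singular values, each at most $r$. So the right-hand side of (1) contains $S_k^r$ and, being convex, contains $\operatorname{co}S_k^r$.

*Reverse inclusion.* Let $M$ belong to the right-hand side, with SVD $M=\sum_i\sigma_iu_iv_i^T$. Starting at $0$, lay end to end half-open intervals $I_i=[s_{i-1},s_i)$ of lengths $\sigma_i/r$. They fit in $[0,k)$ because $\|M\|_*\le rk$. Let $F(x):=r\,u_iv_i^T$ for $x\in I_i$, and $F(x):=0$ outside these intervals. Then

$$\boxed{\;M=\int_0^kF(x)\,dx=\int_0^1\big[F(t)+F(t+1)+\dots+F(t+k-1)\big]\,dt.\;}\tag{2}$$

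Because $\|M\|_{sp}\le r$, each $I_i$ has length at most $1$, so it contains at most one of the points $t,t+1,\dots,t+k-1$. The bracket is therefore a sum of at most $k$ terms $r\,u_iv_i^T$ with *distinct* indices. Such a sum is its own SVD, so it lies in $S_k^r$. Since the bracket is a step function of $t$, (2) expresses $M$ as a finite convex combination of elements of $S_k^r$. □

**Remarks**

1. *An example.* Take $r=1$, $k=2$ and $M=\operatorname{diag}(0.9,\,0.7,\,0.4)$. The intervals are $[0,0.9)$, $[0.9,1.6)$ and $[1.6,2)$. The bracket changes at $t=0.6$ and $t=0.9$, and (2) reads
$$M=0.6\operatorname{diag}(1,1,0)+0.3\operatorname{diag}(1,0,1)+0.1\operatorname{diag}(0,1,1).$$

2. *Earlier proofs.* Each of the following routes uses the SVD and an auxiliary result. In the proof above, the auxiliary result is replaced by cutting an integral into $k$ pieces.

   - The proof in [6] quotes a lemma: the polytope $\{x\in[0,1]^p\mid\sum_ix_i\le k\}$ is the convex hull of its $0$–$1$ points. (In the set $\Omega$ of that lemma, "$=k$" should be read as "$\le k$".)
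   - The shortest standard argument known to us, for that lemma or for (1), perturbs fractional coordinates to locate the extreme points. It is familiar for the convex hull of the rank-$k$ projections; see [11], and [12, Section 5.1] for a concise version. It then needs Minkowski's theorem that a compact convex set in finite dimension is the convex hull of its extreme points, or an induction in its place.
   - Cai and Zhang [3, Lemma 1.1] and Xu and Xu [13, Theorem 2.1] decompose a vector into $k$-sparse vectors by induction on the size of its support. This can be applied to the vector of singular values.
   - Grussler and Giselsson [5, Lemmas 3 and 4] identify the hull with the unit ball of the dual of the Ky Fan $k$-norm, for $r=1$. That dual norm must then be computed; see [2, Chapter IV].
   - Kim, Tawarmalani and Richard [7] treat it as a case of a general theory of permutation-invariant sets, based on majorization.

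3. *Origin of the device.* Selecting the intervals met by $t,t+1,\dots,t+k-1$ is Madow's systematic sampling [9]. In scheduling it is McNaughton's wrap-around rule [10].

   The closest work is [1], which samples singular components in this way to obtain an unbiased low-rank approximation of least mean squared error. Its algorithm finds a threshold, sets aside the "heavy" components, and rescales the others so that their lengths add up to an integer. The convex hull is not considered there, although the reverse inclusion could be extracted by also bounding the rescaled values. Liu [8] samples singular components with probabilities proportional to $\sigma_i^2$ in order to control second moments.

   Our contribution is to observe that Theorem 1 needs neither the threshold nor the adjustment to an integer total. One uses the lengths $\sigma_i/r$ and leaves the rest of $[0,k)$ empty. The two inequalities in (1) then say exactly that the intervals fit and that none is met twice. We have not seen Theorem 1 proved in this way.

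## 3 A first application: the quasiconvex hull of the restricted rank

### 3.1 The ranks in the decomposition

Let $r>0$ and $\|M\|_{sp}\le r$, and put $s:=\|M\|_*/r$. Each nonzero singular value is at most $r$, so

$$s\le\operatorname{rank}M.\tag{3}$$

In particular $s\le p$, and (2) applies with $k=p$. The intervals $I_i$ fill $[0,s)$. Hence, for $t\in[0,1)$, the rank of the bracket in (2) is

$$\sum_{j=0}^{p-1}\mathbf 1_{[0,s)}(t+j).$$

This number is at most $\lceil s\rceil$, the least integer $\ge s$, and its integral over $[0,1)$ is $s$. So (2) is a finite convex combination $M=\sum_l\alpha_lB_l$ with

$$\max_l\operatorname{rank}_r(B_l)\le\lceil s\rceil,\qquad \sum_l\alpha_l\operatorname{rank}_r(B_l)=s.\tag{4}$$

### 3.2 The formula for the quasiconvex hull

A function is quasiconvex when all its sublevel sets are convex. The quasiconvex hull of a function is its largest quasiconvex minorant.

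**Theorem 2** (Hiriart-Urruty and Le [6]) *For $r>0$, the quasiconvex hull of $\operatorname{rank}_r$ is*

$$M\mapsto\begin{cases}\big\lceil \|M\|_*/r\big\rceil&\text{if }\|M\|_{sp}\le r,\\+\infty&\text{otherwise.}\end{cases}$$

*Proof* The sublevel set of this function at a real level $a$ is $\{M\mid\|M\|_{sp}\le r,\ \|M\|_*\le r\lfloor a\rfloor\}$, which is convex. The function minorizes $\operatorname{rank}_r$ by (3), since the rank is an integer. If $h$ is any quasiconvex minorant of $\operatorname{rank}_r$ and $\|M\|_{sp}\le r$, then (4) gives

$$h(M)\le\max_lh(B_l)\le\lceil s\rceil.\qquad\square$$

## 4 A second application: the convex hull of the restricted rank

The convex hull of a function is its largest convex minorant. To find it for $\operatorname{rank}_r$, we use the average in (4) in place of the maximum.

**Theorem 3** (Fazel [4]) *For $r>0$, the convex hull of $\operatorname{rank}_r$ is*

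$$M\mapsto\begin{cases}\|M\|_*/r&\text{if }\|M\|_{sp}\le r,\\+\infty&\text{otherwise.}\end{cases}$$

*Proof* This function is convex, and it minorizes $\operatorname{rank}_r$ by (3). If $h$ is any convex minorant of $\operatorname{rank}_r$ and $\|M\|_{sp}\le r$, then (4) gives

$$h(M)\le\sum_l\alpha_lh(B_l)\le s.\qquad\square$$

**Remarks**

1. Fazel's proof computes two successive Legendre–Fenchel conjugates. In [6], Theorem 2 comes from Theorem 1 and a general formula for quasiconvex hulls, and Theorem 3 uses a second decomposition of $M$. Here the decomposition (2) serves for all three theorems.

2. The polytope lemma quoted in [6] is a by-product. For $x\in[0,1]^p$ with $\sum_ix_i\le k$, take intervals of lengths $x_i$ and let $F$ be the $i$th coordinate vector on $I_i$. Then (2) writes $x$ as an average of $0$–$1$ vectors with at most $k$ ones, which is Madow's original construction.
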